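# Conservative Learning from Weak Signals: A Berk Theorem with Dirichlet Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a misspecified model moves a fixed fraction $\gamma\in(0,1)$ of the way to the Bayesian posterior after each observation. We determine her long-run behavior for any compact family of models and any full-support prior. The results are exact for Brownian signals and hold up to a vanishing error for weak i.i.d. signals. Her average belief minimizes a weighted sum of the Kullback–Leibler divergence of her forecast and the average divergence of her models. If the minimizer is unique, the distribution of her beliefs over time converges almost surely to the Dirichlet process with that mean and concentration $2(1-\gamma)/\gamma$. We also compute her long-run forecast loss, show that it is nondecreasing in $\gamma$, and find the exact weight below which she outperforms a Bayesian.

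## 1 Introduction

In experiments, people often revise their beliefs by less than Bayes' rule prescribes (Benjamin, 2019). The standard model of this conservatism is the rule
$$(\text{new belief})=(1-\gamma)\times(\text{old belief})+\gamma\times(\text{Bayesian posterior}).$$
When all of the agent's models are wrong, the rule is well understood at its two extremes. At $\gamma=1$, beliefs concentrate on the models closest to the truth (Berk, 1966). As $\gamma\to0$, they concentrate on the *mixtures* of models closest to the truth, so conservatism can improve forecasts (Bervoets, Faure and Renou, 2025).

Neither result describes an agent with, say, $\gamma=1/3$. Her beliefs may fluctuate forever. We would like to know which models she keeps, how her beliefs are distributed, whether her prior matters, and whether she does better than a Bayesian. This paper answers these questions for every fixed $\gamma\in(0,1)$ when information arrives gradually. The results are exact for Brownian signals (Theorem 1). They hold in discrete time with an error that vanishes as individual signals become weak (Theorem 2). The family of models is any compact set, possibly infinite-dimensional, and the prior is any belief with full support.

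Our main result has two parts. First, the agent's time-averaged belief $q$ asymptotically minimizes
$$(1-\gamma)\,\mathrm{KL}(\text{truth}\,\|\,q\text{-mixture of models})+\gamma\,\mathbb E_q\big[\mathrm{KL}(\text{truth}\,\|\,\text{model})\big].$$
The two known results are the endpoints of this criterion. Second, if the minimizer is unique, the empirical distribution of her beliefs converges almost surely to a *Dirichlet process*. Its mean is the minimizer. Its concentration is $2(1-\gamma)/\gamma$, whatever the models and the truth.

The intuition for the criterion is as follows. A conservative agent scores each model after blending it with her current forecast. A model therefore earns weight both for being accurate and for offsetting the error of that forecast. The second force protects models that have become unlikely, and so keeps several alive. Sampling noise pushes beliefs toward the extremes. The Dirichlet law is the balance between the two.

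The mathematical difficulty is that the belief process has many invariant distributions, since every point mass is absorbing. With a continuum of models, the limit can also be singular with respect to the law of the belief at every date. An agent whose prior has a density always has a density, whereas a Dirichlet process is purely atomic. Recurrence arguments are then unavailable. We instead prove an entropy inequality for all invariant distributions, by reversing time. We then show that any distribution that can arise from a full-support prior satisfies it with equality. The equality case is an integration-by-parts formula that characterizes the Dirichlet process.

In the second part of the paper we draw consequences, in the Brownian model. The long-run forecast loss is nondecreasing in $\gamma\in(0,1]$. It is strictly below the Bayesian loss if and only if $\gamma$ lies below an explicit threshold (Theorem 3). Overreaction never lowers the loss. The main theorem also applies to fully Bayesian agents whose forecasts feed back linearly and negatively on the data. If their Berk–Nash belief is unique, their beliefs follow a Dirichlet law centered on it.

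For an illustration, suppose that the agent observes a Brownian motion with zero drift but is sure that the drift is either $-1$ or $2$. A Bayesian settles on $-1$ and has squared forecast error $1$. A conservative agent does strictly better exactly when $\gamma<2/3$. With $\gamma=1/3$, the probability she assigns to drift $2$ is distributed over time as $\mathrm{Beta}(1,3)$, and her mean squared error is $2/5$.

The two closest papers are Bervoets, Faure and Renou (2025), whose constant-weight theorem concerns the limit $\gamma\to0$, and Hofbauer and Imhof (2009). The latter find Dirichlet distributions in stochastic replicator dynamics with finitely many types, independent shocks and an interior equilibrium. Section 5 discusses these and other papers.

## 2 The Problem

Let $\Theta$ be a compact metric space and $\mathbf S:=\Delta(\Theta)$. We give $\mathbf S$ and $\Delta(\mathbf S)$ their weak topologies, and write $d$ for a compatible metric on either. We write $q(f):=\int f\,dq$.

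**Discrete time.** The agent observes i.i.d. draws $x_1,x_2,\dots$ from $p^*$. Her models $(p_\theta)_{\theta\in\Theta}$ need not include $p^*$. They have strictly positive densities $\ell_\theta(x)=dp_\theta/dp^*(x)$, continuous in $\theta$. With belief $q$, she forecasts $p_q:=\int p_\theta\,q(d\theta)$. She updates according to
$$q_{n+1}=(1-\gamma)q_n+\gamma B(q_n,x_{n+1}),\tag{C-Bay}$$
where $B(q,x)$ is the Bayesian posterior.

To model gradual information, we index the signal space, the truth and the models by the length $\varepsilon$ of a period. Let
$$D(x):=\frac{\max\{1,\max_\theta\ell_\theta(x)\}}{\min\{1,\min_\theta\ell_\theta(x)\}}-1 .$$
We say that *signals are weak* if there are a separable Hilbert space $H$ and a continuous map $h:\Theta\to H$ such that, as $\varepsilon\to0$,
$$\sup_{\theta,\theta'}\Big|\mathbb E_{p^*}[(\ell_\theta-1)(\ell_{\theta'}-1)]-\varepsilon\langle h_\theta,h_{\theta'}\rangle\Big|=o(\varepsilon),\qquad \mathbb E_{p^*}[D^3]=o(\varepsilon).\tag{WS}$$
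The vector $h_\theta$ is the error of model $\theta$. There are two leading cases.

- The densities are $\ell_\theta=1+\sqrt\varepsilon\,h_\theta$, where the functions $h_\theta$ are uniformly bounded, have mean zero and are continuous in $\theta$. Then $H\subseteq L^2(p^*)$. With finitely many signals and models, this is the setting of Bervoets, Faure and Renou.
- The signal is $N(\varepsilon\mu^*,\varepsilon I)$ in $\mathbb R^k$, and model $\theta$ says it is $N(\varepsilon\mu_\theta,\varepsilon I)$, with $\mu_\theta$ continuous in $\theta$. Then $h_\theta=\mu_\theta-\mu^*$.

For $q\in\mathbf S$ and $f\in C(\Theta)$, define
$$m(q):=\int h_\theta\,q(d\theta),\qquad v(q):=q(|h|^2)-|m(q)|^2,\qquad c_f(q):=\int f(\theta)\,(h_\theta-m(q))\,q(d\theta).$$
Thus $m(q)$ is the error of the agent's forecast, and $v(q)$ is the disagreement among her models. We show in Section 6.2 that (WS) implies
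$$\tfrac2\varepsilon\,\mathrm{KL}(p^*\|p_q)\to|m(q)|^2\quad\text{uniformly in }q.\tag{1}$$
We therefore call $|m(q)|^2$ the *loss*.

**Continuous time.** Fix an orthonormal basis $(e_i)$ of $H$ and let $h^i(\theta):=\langle h_\theta,e_i\rangle$. Let $W=(W^i)_i$ be independent standard Brownian motions. An inner product with $W$ denotes the corresponding series. The continuous-time rule is
$$dq_t(f)=\gamma\,\big\langle c_f(q_t),\,dW_t-m(q_t)\,dt\big\rangle,\qquad f\in C(\Theta).\tag{CT}$$
To interpret it, suppose that the agent observes $X_t=\mu^*t+W_t$ and that model $\theta$ posits the drift $\mu_\theta$. Her forecast error is $dW_t-m(q_t)dt$. For $\gamma=1$, (CT) is the usual Bayesian filter. For other $\gamma$, each revision is $\gamma$ times the Bayesian one. Lemma 1 shows that (CT) has a unique solution.

Since beliefs need not converge, we study the occupation measures
$$\Pi_T:=\frac1T\int_0^T\delta_{q_t}\,dt,\qquad \Pi_n:=\frac1n\sum_{j<n}\delta_{q_j}.$$

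## 3 Underreaction and Long-Run Beliefs

Fix $\gamma\in(0,1)$ and define
$$\Phi_\gamma(q):=(1-\gamma)|m(q)|^2+\gamma\,q(|h|^2)=|m(q)|^2+\gamma\,v(q).$$
By (1), this is the criterion of the introduction, up to scale. It is continuous and convex. Hence $q$ minimizes it if and only if
$$q\text{ is concentrated on }\ \arg\min_\theta\ \big\{\gamma|h_\theta|^2+2(1-\gamma)\langle h_\theta,m(q)\rangle\big\}.\tag{2}$$
The criterion is an affine function of $q$ plus a strictly convex function of $m(q)$. All minimizers therefore share one value $m_\gamma$ of $m$, and so one value $v_\gamma$ of $v$. Let
$$L(\gamma):=|m_\gamma|^2+\frac{\gamma}{2-\gamma}\,v_\gamma,\qquad \kappa:=\frac{2(1-\gamma)}{\gamma}.$$

For $\lambda\in\mathbf S$, the *Dirichlet process* $\mathrm{DP}(\kappa\lambda)\in\Delta(\mathbf S)$ is the law of a random belief $q$ with the following property (Ferguson, 1973). For every measurable partition $A_1,\dots,A_n$ of $\Theta$, the vector $(q(A_j))_j$ has the Dirichlet distribution with parameters $(\kappa\lambda(A_j))_j$. A zero parameter means that the coordinate is zero.

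**Theorem 1.** *Let $\gamma\in(0,1)$, let $q_0$ have full support, and let $(q_t)$ solve (CT). With probability one, as $T\to\infty$:*

1. *every limit point of $\frac1T\int_0^Tq_t\,dt$ minimizes $\Phi_\gamma$;*
2. *the average loss $\frac1T\int_0^T|m(q_t)|^2dt$ converges to $L(\gamma)$;*
3. *if $\Phi_\gamma$ has a unique minimizer $\lambda_\gamma$, then $\Pi_T\to\mathrm{DP}(\kappa\lambda_\gamma)$.*

The same conclusions hold approximately in discrete time. The order of limits matters here: we first let time go to infinity for a fixed signal structure.

**Theorem 2.** *Assume (WS), and fix $\gamma\in(0,1)$ and $\delta>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon<\varepsilon_0$ and every full-support prior, the rule (C-Bay) satisfies, with probability one,*
$$\limsup_n\ d\Big(\frac1n\sum_{j<n}q_j,\ \arg\min\Phi_\gamma\Big)\le\delta,\qquad \limsup_n\Big|\frac{2}{\varepsilon n}\sum_{j<n}\mathrm{KL}(p^*\|p_{q_j})-L(\gamma)\Big|\le\delta .$$
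*If the minimizer $\lambda_\gamma$ is unique, then also $\limsup_n d(\Pi_n,\mathrm{DP}(\kappa\lambda_\gamma))\le\delta$.*

Condition (2) says which models keep weight. They are among those whose errors lie nearest to the point $-\frac{1-\gamma}{\gamma}m_\gamma$. In words, the agent applies Berk's criterion to a target displaced from the truth, in the direction opposite to her average forecast error.

The minimizer is unique whenever mixtures are identified, that is, whenever $m$ is injective. It is also unique for Lebesgue-almost every finite family $(h_\theta)$ in $\mathbb R^k$, however many models there are. Indeed, for points in general position, those nearest to a given target are affinely independent, so $m_\gamma$ determines their weights.

Under uniqueness, part 3 gives a restriction that involves neither the truth nor the likelihoods. Take an event $A$ whose boundary is $\lambda_\gamma$-null, and let $a=\lambda_\gamma(A)$. Over time, $q_t(A)$ is distributed as $\mathrm{Beta}(\kappa a,\kappa(1-a))$, so
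$$\text{long-run variance of }q_t(A)=\frac{\gamma}{2-\gamma}\,a(1-a).\tag{3}$$
If $0<a<1$, an observer can recover $\gamma$ from the agent's beliefs about that one event.

**Example 1.** Let the two models have errors $-1$ and $2$, as in the introduction. For $\gamma\ge2/3$, the minimizer is the point mass on the first model. For $\gamma<2/3$, it gives the second model weight $\frac{2-3\gamma}{6(1-\gamma)}$. The belief in that model then has the long-run distribution
$$\mathrm{Beta}\Big(\frac{2-3\gamma}{3\gamma},\ \frac{4-3\gamma}{3\gamma}\Big).$$

**Example 2.** Observations are uniform on the circle, but the agent is sure that they follow a seasonal pattern of unknown phase: $\ell_\theta(x)=1+\sqrt\varepsilon\,g(x-\theta)$. Here $g$ is continuous with mean zero, and all its other Fourier coefficients are nonzero. Then $|h_\theta|$ is constant, and $m(q)=0$ only for the uniform belief. The limit is thus the Dirichlet process with uniform mean, and $L(\gamma)=\frac{\gamma}{2-\gamma}\|g\|_2^2$. On average the agent favors no phase. At a typical late date, however, her belief is close to a purely atomic measure.

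**Example 3.** Uniqueness cannot be dropped from part 3. Let the four models have errors $(\pm1,\pm1)\in\mathbb R^2$. By Lemma 1, the ratio $q_t(++)q_t(--)/[q_t(+-)q_t(-+)]$ never changes, so the prior is never forgotten. Parts 1 and 2 still apply.

## 4 Discussion

### 4.1 Comparison with Bayesian Updating

Let $\theta_0$ minimize $|h_\theta|$, and set $L(1):=|h_{\theta_0}|^2$. Proposition 1 below confirms that this is the Bayesian's long-run loss. Define
$$\eta^*:=\inf_{\theta:\,h_\theta\ne h_{\theta_0}}\frac{|h_\theta|^2-|h_{\theta_0}|^2}{|h_\theta-h_{\theta_0}|^2},\qquad \gamma^*:=\max\{0,\,1-\eta^*\}.$$

**Theorem 3.** *On $(0,1]$, the long-run loss $L$ under (CT) is strictly increasing up to $\gamma^*$ and equal to $L(1)$ from $\gamma^*$ on. As $\gamma\to0$, it converges to $\min_q|m(q)|^2$.*

So the conservative agent strictly outperforms the Bayesian if and only if $\gamma<\gamma^*$. Moreover, a lower weight is weakly better in the long run in *every* Brownian learning problem. This ranking ignores the speed of learning.

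The threshold has a statistical meaning. With Gaussian signals, $\eta^*$ is the largest $\eta$ such that $\mathbb E_{p^*}[(p_\theta/p_{\theta_0})^\eta]\le1$ for all $\theta$. This is the critical learning rate in the central condition of van Erven et al. (2015), which governs how much a misspecified likelihood should be tempered. Conservatism pays exactly when $\gamma+\eta^*<1$.

### 4.2 Overreaction

In continuous time, weights above one keep beliefs in $\mathbf S$, so no truncation is needed.

**Proposition 1.** *Let $\gamma\ge1$, and let $(q_t)$ solve (CT) from a full-support prior. With probability one,*
$$\frac1T\int_0^Tv(q_t)\,dt\to0\qquad\text{and}\qquad\liminf_T\frac1T\int_0^T|m(q_t)|^2dt\ge L(1).$$
*For $\gamma=1$, the average loss converges to $L(1)$.*

Overreaction can be strictly harmful. In Example 1, the log-odds of the worse model have constant volatility. Their drift tends to $\gamma(9\gamma-12)/2$ as that model becomes certain. For $\gamma>4/3$, the agent therefore locks in on it with positive probability.

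### 4.3 Endogenous Data

Suppose now that forecasts affect outcomes. Model $\theta$ still posits a constant drift $\mu_\theta\in\mathbb R^k$, but the true drift is $a+\beta\,q_t(\mu)$, with $\beta<1$. In a cobweb market, $\beta<0$. A belief $q$ is a *Berk–Nash belief* (Esponda and Pouzo, 2016) if it is concentrated on the minimizers of $|\mu_\theta-a-\beta q(\mu)|$.

Set $h_\theta:=(1-\beta)\mu_\theta-a$. The agent's forecast error is again $dW_t-m(q_t)dt$, and $\mathrm{Cov}_q(f,\mu)=c_f(q)/(1-\beta)$. An agent with weight $\gamma$ therefore follows (CT) with weight $\gamma/(1-\beta)$. For a Bayesian and $\beta<0$, condition (2) asks that $q$ be concentrated on the minimizers of
$$|h_\theta-\beta m(q)|=(1-\beta)\,|\mu_\theta-a-\beta q(\mu)|.$$
This is the Berk–Nash condition, so Theorem 1 gives the following.

**Corollary 1.** *Let $\beta<0$, and let the agent be Bayesian with a full-support prior. If the Berk–Nash belief $\lambda$ is unique, then almost surely $\Pi_T\to\mathrm{DP}(2|\beta|\lambda)$, and the average loss converges to $|m(\lambda)|^2+v(\lambda)/(1+2|\beta|)$.*

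A mixed Berk–Nash belief is thus the long-run average of the agent's beliefs, but not their limit. When $v(\lambda)>0$, the equilibrium understates her loss.

### 4.4 Strong Signals

Our results need individual revisions to be small. With two models and conclusive signals, the rule becomes $q_{n+1}=(1-\gamma)q_n+\gamma\mathbf 1\{x_{n+1}=1\}$. For $\gamma>1/2$, its long-run law lives on a Cantor set. We make no general claim about strong signals combined with large weights.

Revisions are also small when signals are strong but $\gamma$ is small. In the regular finite case, the Dirichlet law remains correct to leading order.

**Proposition 2.** *Let signals and models be finite in number, with full supports and linearly independent $p_\theta$. Suppose that the minimizer $\lambda$ of $\mathrm{KL}(p^*\|p_q)$ is interior. Take a sequence $\gamma\to0$ and a full-support prior, and let $\pi_\gamma$ be any limit point of $(\Pi_n)$ under (C-Bay). Almost surely, the law of $(q-\lambda)/\sqrt\gamma$ under $\pi_\gamma$ converges to $N\big(0,\tfrac12(\mathrm{diag}\,\lambda-\lambda\lambda^\top)\big)$. This is also its limit under $\mathrm{DP}(\kappa\lambda)$.*

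## 5 Literature

Epstein, Noor and Sandroni (2010) study (C-Bay) under correct specification. Bervoets, Faure and Renou (2025) introduce the misspecified problem that we take up. They allow arbitrary signal strength, with finitely many models and signals. For constant weights, they show that occupation measures concentrate on the best mixtures as $\gamma\to0$. We borrow their use of occupation measures and growth rates, which they adapt from Benaïm and Schreiber (2019). The rule is also known as predictive recursion (Martin and Ghosh, 2008) and Soft-Bayes (Orseau, Lattimore and Legg, 2017). That work concerns consistency and regret.

Massari (2026) shows that an underreacting trader is never driven out by a Bayesian. He also shows that she drives the Bayesian out if some mixture beats every model and her underreaction is strong enough. For forecast losses under Brownian signals, Theorem 3 gives the exact threshold and ranks all weights. The rule also describes the wealth shares of fractional Kelly bettors; see Beygelzimer, Langford and Pennock (2012) and, for related economies, Dindo and Massari (2020). Bottazzi and Giachini (2017) approximate the invariant distribution of a two-trader market by a diffusion.

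For finite $\Theta$, (CT) is a stochastic replicator equation with correlated shocks. Fudenberg and Harris (1992) solve the two-type case. Hofbauer and Imhof (2009, Corollary 3.8) determine when the finite equation with independent shocks has an interior Dirichlet invariant law. With finitely many models, independent shocks and an interior minimizer, Theorem 1 follows from their results. We allow a continuum of types, arbitrary and possibly degenerate correlation, and extinction. We also prove that the limit describes the discrete rule over an infinite horizon. We know of no earlier result that obtains a Dirichlet process as the long-run law of a constant-weight learner.

Nyarko (1991) shows that misspecified Bayesian beliefs can cycle when data are endogenous. Dai, Chen and Qian (2026) give conditions under which posterior sampling leads to a nondegenerate stationary law of beliefs. Corollary 1 identifies such a law explicitly for linear feedback.

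Some of our tools have antecedents elsewhere. The criterion $\Phi_\gamma$ is used by design in negative correlation learning (Brown, Wyatt and Tiňo, 2005). Lemma 4 adapts Föllmer's (1985) entropy approach to time reversal, and resembles the estimates for invariant measures of Bogachev and Röckner (1995). Handa (2002) links Dirichlet processes to exponential tilting and reversibility in population genetics.

## 6 Proofs

### 6.1 Proof of Theorem 1

The proof has three steps. We first show that every limit point of $(\Pi_T)$ is invariant and gives no model a positive growth rate (Lemmas 1 and 2). We then prove an entropy inequality for all invariant measures (Lemmas 3 and 4). Finally, we combine the two (Lemma 5). Lemmas 1–4 hold for every $\gamma>0$.

A *polynomial* is a function $F(q)=g(q(f_1),\dots,q(f_n))$, where $g$ is a real polynomial and each $f_a\in C(\Theta)$. By the Stone–Weierstrass theorem, polynomials form a dense subalgebra of $C(\mathbf S)$. Write $g_a$ and $g_{ab}$ for partial derivatives, and define
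$$\partial_fF(q):=\sum_ag_a\,\mathrm{Cov}_q(f_a,f),\qquad \mathcal LF(q):=-\gamma\sum_ag_a\langle c_{f_a},m\rangle+\frac{\gamma^2}2\sum_{a,b}g_{ab}\langle c_{f_a},c_{f_b}\rangle .$$
Both are continuous in $q$. The first is the derivative of $F$ along the tilt $e^{sf}q/q(e^{sf})$ at $s=0$. By Itô's formula, any solution of (CT) satisfies
$$dF(q_t)=\mathcal LF(q_t)\,dt+\gamma\sum_i\partial_{h^i}F(q_t)\,dW^i_t.\tag{4}$$

The *growth rate* of model $\theta$ at belief $q$ is
$$\begin{aligned}r(\theta,q)&:=-\gamma\langle h_\theta-m(q),m(q)\rangle-\tfrac{\gamma^2}2|h_\theta-m(q)|^2\\&\ =\tfrac\gamma2\Big[(2-\gamma)|m(q)|^2-2(1-\gamma)\langle h_\theta,m(q)\rangle-\gamma|h_\theta|^2\Big].\end{aligned}\tag{5}$$
For $\pi\in\Delta(\mathbf S)$, let $\bar q:=\int q\,\pi(dq)$ and $r(\theta,\pi):=\int r(\theta,q)\,\pi(dq)$. We call $\pi$ *invariant* if $\int\mathcal LF\,d\pi=0$ for every polynomial $F$. We call it *uninvadable* if $r(\theta,\pi)\le0$ for every $\theta$.

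**Lemma 1.** *Let $W$ be Brownian for a filtration $(\mathcal F_t)$, and let $q_0$ be $\mathcal F_0$-measurable. Then (CT) has a unique continuous adapted solution. With $Z_t:=W_t-(1-\gamma)\int_0^tm(q_s)ds$, it satisfies*
$$q_t(d\theta)\ \propto\ \exp\Big(\gamma\langle h_\theta,Z_t\rangle-\tfrac{\gamma^2}2t|h_\theta|^2\Big)\,q_0(d\theta),\tag{6}$$
$$\log\frac{dq_t}{dq_0}(\theta)=\gamma\int_0^t\langle h_\theta-m(q_s),dW_s\rangle+\int_0^tr(\theta,q_s)\,ds.\tag{7}$$

**Proof.** For each $\theta$, the series $\langle h_\theta,W_t\rangle$ is a scalar Brownian motion. Its supremum over $[0,T]$ has exponential moments bounded uniformly in $\theta$. Since $q_0$ is independent of $W$, Fubini's theorem and dominated convergence show that the integrals below are almost surely finite and continuous in $t$.

Consider the equation $\dot A_t=m(q_t)$, $A_0=0$, in $H$, where $q_t$ is defined by (6) with $Z_t=W_t-(1-\gamma)A_t$. Its right side is Lipschitz in $A$, because the derivative is a multiple of a covariance operator of the bounded map $h$. It therefore has a unique solution, which is adapted. Let $\sigma_t$ be the unnormalized measure on the right of (6). Itô's formula and the stochastic Fubini theorem give
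$$d\sigma_t(f)=\gamma\langle\sigma_t(fh),dZ_t\rangle,\qquad\sigma_0=q_0.\tag{8}$$
Applying Itô's formula to $\sigma_t(f)/\sigma_t(1)$ gives $dq_t(f)=\gamma\langle c_f(q_t),dZ_t-\gamma m(q_t)dt\rangle$, which is (CT).

Conversely, let $(q_t)$ be any solution, and define $Z$ and $\sigma$ from it. Set
$$N_t:=\exp\Big(\gamma\int_0^t\langle m(q_s),dZ_s\rangle-\tfrac{\gamma^2}2\int_0^t|m(q_s)|^2ds\Big).$$
By the product rule, $N_tq_t$ also solves (8). Since $m$ is bounded, Girsanov's theorem gives an equivalent measure $\widehat{\mathbb P}$ under which $Z$ is Brownian on $[0,T]$. Let $\rho_t:=N_tq_t-\sigma_t$ and $M_t:=\widehat{\mathbb E}[\rho_t\otimes\rho_t]$. The signed measures $M_t$ on $\Theta^2$ are bounded in total variation on $[0,T]$.

Itô's formula for $\rho_t(f)\rho_t(f')$ gives $M_t=\gamma^2\int_0^tKM_s\,ds$, where $K(\theta,\theta')=\langle h_\theta,h_{\theta'}\rangle$ is bounded. Iterating this identity gives $M_t=0$. Hence $\widehat{\mathbb E}[\rho_t(f)^2]=0$ for all $f$, and $N_tq_t=\sigma_t$. This proves (6), and therefore uniqueness. Taking logarithms gives (7). ∎

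**Lemma 2.** *If $q_0$ has full support, then almost surely every limit point of $(\Pi_T)$ is invariant and uninvadable.*

**Proof.** The martingale in (4) has quadratic variation $O(t)$, so it is almost surely $o(t)$. Since $F$ is bounded, $\int\mathcal LF\,d\Pi_T\to0$. This holds simultaneously for all products $\prod_aq(f_a)$ with the $f_a$ in a countable dense subset of $C(\Theta)$. Invariance follows by linearity and continuity in the $f_a$.

Let $U$ be a nonempty member of a countable base of $\Theta$, and let $\nu:=q_0(\cdot\mid U)$. By Jensen's inequality,
$$\int\log\frac{dq_T}{dq_0}\,d\nu\le\log\frac{q_T(U)}{q_0(U)}\le-\log q_0(U).\tag{9}$$
By (7), the left side equals $T\int r(\theta,\Pi_T)\,\nu(d\theta)$ plus a martingale that is $o(T)$. Every limit point $\pi$ thus satisfies $\int r(\theta,\pi)\,\nu(d\theta)\le0$ for all such $U$. Since $r(\cdot,\pi)$ is continuous, it is nonpositive. ∎

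**Lemma 3.** *If $\pi$ is invariant, there is a stationary solution of (CT), on some filtered probability space, with $q_0\sim\pi$.*

**Proof.** We use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). It concerns an operator that satisfies the positive maximum principle on a dense subalgebra of $C_0(E)$, with $E$ locally compact and separable. If a probability measure annihilates its range, then that measure is the marginal of a stationary solution of the martingale problem.

By Lemma 1 and (4), $\mathcal LF(q)$ is the derivative at $t=0$ of $\mathbb E[F(q_t)\mid q_0=q]$. So $\mathcal L$ is well defined on polynomials and satisfies the positive maximum principle. Let $(q_t)$ be the resulting stationary process.

Apply the martingale property to $(q(f)-a)^2$ and then to $(q(f)-a)^4$, with $a=q_s(f)$. This gives $\mathbb E(q_t(f)-q_s(f))^4\le C\|f\|_\infty^4(t-s)^2$. By Kolmogorov's criterion, we may take $(q_t)$ continuous. The processes
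$$M^f_t:=q_t(f)-q_0(f)+\gamma\int_0^t\langle c_f(q_s),m(q_s)\rangle\,ds$$
are then continuous martingales with covariations $\gamma^2\int_0^t\langle c_f(q_s),c_{f'}(q_s)\rangle ds$.

Take $(f_a)$ dense in the unit ball of $C(\Theta)$, and consider the $\ell^2$-valued martingale $(2^{-a}M^{f_a})_a$. A continuous square-integrable Hilbert-valued martingale with covariation $\int GG^*ds$, for $G$ predictable and Hilbert–Schmidt, equals $\int G\,dW$ for a cylindrical Brownian motion on an extension of the space (Da Prato and Zabczyk, 1992, Theorem 8.2). This gives (CT) for each $f_a$, and by density for all $f$. ∎

Fix an invariant $\pi$ and such a stationary solution. Let $\mathcal I$ be its shift-invariant $\sigma$-field, and set
$$u(q):=m(q)-m(\bar q),\qquad \bar u:=\mathbb E[u(q_0)\mid\mathcal I].$$
Inside an expectation, a function with no argument is evaluated at $q_0$.

**Lemma 4.** *Let $\varphi=\sum_{i\le k}\varphi_ie_i$, where the $\varphi_i$ are polynomials. Then*
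$$\gamma\sum_{i\le k}\mathbb E[\partial_{h^i}\varphi_i]\ \le\ \tfrac12\,\mathbb E\,|\varphi+(1-\gamma)u|^2-(1-\gamma)\,\mathbb E\langle\varphi,\bar u\rangle.\tag{10}$$

**Proof.** Let $Y_t:=W_t-(1-\gamma)\int_0^tu(q_s)ds$. It differs from $Z_t$ by a deterministic drift. By (6), $q_t$ is therefore almost surely a measurable function of $(q_0,Y_t)$. The argument rests on this fact: the belief depends on the path of $Y$ only through its endpoint.

Fix $\tau>0$ and an integer $n$. By Girsanov's theorem, there is a measure $\mathbb Q\sim\mathbb P$ on $\mathcal F_{n\tau}$ under which $Y$ is Brownian and independent of $q_0$. By stationarity,
$$\mathbb E\Big[\log\frac{d\mathbb P}{d\mathbb Q}\Big]=\frac{n\tau}2(1-\gamma)^2\,\mathbb E|u|^2 .$$

For $j=1,\dots,n$, let $\xi_j$ consist of the first $k$ coordinates of
$$Y_{j\tau}-Y_{(j-1)\tau}-\tfrac1jY_{j\tau}.$$
Let $\mathcal G_j$ be generated by $q_0$ and all coordinates of $Y_{j\tau},\dots,Y_{n\tau}$. Under $\mathbb Q$, the Brownian bridge formula shows that $\xi_j$ is $N(0,\tau(1-1/j)I)$ and independent of $\mathcal G_j$. Define
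$$\Xi:=\sum_{j=1}^n\Big(\langle\varphi(q_{j\tau}),\xi_j\rangle-\frac\tau2|\varphi(q_{j\tau})|^2\Big).$$
The vector $\varphi(q_{j\tau})$ and all summands with index above $j$ are $\mathcal G_j$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots,\mathcal G_n$ gives $\mathbb E_{\mathbb Q}[e^\Xi]\le1$. Jensen's inequality, applied under $\mathbb P$ to $e^\Xi\,d\mathbb Q/d\mathbb P$, yields
$$\frac{\mathbb E[\Xi]}{n\tau}\le\tfrac12(1-\gamma)^2\,\mathbb E|u|^2.\tag{11}$$

We now compute the left side. By (4), the Itô isometry and stationarity,
$$\mathbb E\big[\varphi_i(q_{j\tau})(W^i_{j\tau}-W^i_{(j-1)\tau})\big]=\gamma\tau\,\mathbb E[\partial_{h^i}\varphi_i]+O(\tau^{3/2}).$$
Also by (4), $\mathbb E|\varphi(q_t)-\varphi(q_s)|=O(\sqrt\tau)$ for $|t-s|\le\tau$. Hence, uniformly in $j$,
$$\mathbb E\langle\varphi(q_{j\tau}),Y_{j\tau}-Y_{(j-1)\tau}\rangle=\tau\Big(\gamma\sum_i\mathbb E[\partial_{h^i}\varphi_i]-(1-\gamma)\mathbb E\langle\varphi,u\rangle\Big)+O(\tau^{3/2}).$$
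By the ergodic theorem, $Y^i_t/t\to-(1-\gamma)\bar u_i$ in $L^1$. Since $\bar u$ is shift-invariant,
$$\mathbb E\big\langle\varphi(q_{j\tau}),\tfrac1jY_{j\tau}\big\rangle\to-\tau(1-\gamma)\,\mathbb E\langle\varphi,\bar u\rangle\qquad\text{as }j\to\infty.$$
Letting $n\to\infty$ and then $\tau\to0$ in (11), we obtain
$$\gamma\sum_i\mathbb E[\partial_{h^i}\varphi_i]-(1-\gamma)\mathbb E\langle\varphi,u\rangle+(1-\gamma)\mathbb E\langle\varphi,\bar u\rangle-\tfrac12\mathbb E|\varphi|^2\le\tfrac12(1-\gamma)^2\mathbb E|u|^2 .$$
This is (10). ∎

**Lemma 5.** *Let $\gamma\in(0,1)$, and let $\pi$ be invariant and uninvadable. Then $\bar q$ minimizes $\Phi_\gamma$ and $\int|m|^2d\pi=L(\gamma)$. If the minimizer is unique, then $\pi=\mathrm{DP}(\kappa\bar q)$.*

**Proof.** Let $w:=\mathbb E|u|^2$. Then $\mathbb E|m|^2=|m(\bar q)|^2+w$ and $\mathbb E[v]=v(\bar q)-w$. Integrating (5) gives
$$\frac2\gamma\int r(\theta,\pi)\,\bar q(d\theta)=(2-\gamma)w-\gamma v(\bar q)=:R.$$
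Since $\pi$ is uninvadable, $R\le0$.

Fix a polynomial $\psi$, an index $l$ and $s\in\mathbb R$. Apply Lemma 4 with $\varphi_i=(1-\gamma)u_i+s\psi\mathbf 1\{i=l\}$, and let $k$ increase to $\dim H$. Since $\sum_i\partial_{h^i}u_i=\sum_i\mathrm{Var}_q(h^i)=v(q)$, we get
$$s\Big(\gamma\,\mathbb E[\partial_{h^l}\psi]-2(1-\gamma)\mathbb E[\psi u_l]+(1-\gamma)\mathbb E[\psi\bar u_l]\Big)\le(1-\gamma)R-(1-\gamma)^2\mathbb E|\bar u|^2+\frac{s^2}2\mathbb E[\psi^2].\tag{12}$$

*The mean and the loss.* At $s=0$, (12) says that $(1-\gamma)\mathbb E|\bar u|^2\le R$. Hence $R=0$ and $\bar u=0$. The function $r(\cdot,\pi)$ is nonpositive and has $\bar q$-integral zero, so $\bar q$ is concentrated on its maximizers. By (5), this is condition (2). Thus $\bar q$ minimizes $\Phi_\gamma$. The equality $R=0$ also gives $w=\frac\gamma{2-\gamma}v_\gamma$, so $\mathbb E|m|^2=L(\gamma)$.

*Integration by parts.* The right side of (12) is now $s^2\mathbb E[\psi^2]/2$. Since $s$ is arbitrary, the coefficient of $s$ on the left vanishes. Therefore
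$$\int\partial_f\psi\,d\pi=\kappa\int\psi(q)\,\big(q(f)-\bar q(f)\big)\,\pi(dq)\tag{13}$$
for $f=h^l$. By linearity, (13) holds for every $f$ in the span $\mathcal V$ of the constants and the $h^l$.

Suppose that the minimizer is unique. We claim that $\mathcal V$ is dense in $L^1(\bar q)$. Otherwise, the Hahn–Banach theorem gives a nonzero $g\in L^\infty(\bar q)$, with $|g|\le1$, that annihilates $\mathcal V$. The beliefs $(1\pm g)\bar q$ are distinct, have midpoint $\bar q$, and share the same $m$. So $\Phi_\gamma$ is affine on the segment between them. It is minimized at the midpoint, hence constant on the segment, which contradicts uniqueness.

Both sides of (13) are continuous in $f$ for the $L^1(\bar q)$ norm, because $|\partial_f\psi(q)|\le C_\psi\,q(|f|)$. Hence (13) holds for all $f\in C(\Theta)$.

*Identification.* For $\psi=\prod_{j\le n}q(f_j)$, we have $\partial_f\psi=\sum_jq(ff_j)\prod_{i\ne j}q(f_i)-n\,q(f)\psi$. So (13) becomes
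$$(\kappa+n)\int q(f)\,\psi\,d\pi=\kappa\,\bar q(f)\int\psi\,d\pi+\sum_{j\le n}\int q(ff_j)\prod_{i\ne j}q(f_i)\,d\pi.$$
Draw $q$ from $\pi$, and then draw $\theta_1,\theta_2,\dots$ independently from $q$. The display says that, given $\theta_1,\dots,\theta_n$, the law of $\theta_{n+1}$ is $(\kappa\bar q+\sum_j\delta_{\theta_j})/(\kappa+n)$. Samples from $\mathrm{DP}(\kappa\bar q)$ follow the same urn scheme (Blackwell and MacQueen, 1973). The two measures thus agree on all polynomials, and so they are equal. ∎

Since $\Delta(\mathbf S)$ is compact, Theorem 1 follows from Lemmas 2 and 5.

### 6.2 Proof of Theorem 2

We show that the limit points of $(\Pi_n)$ are nearly invariant and nearly uninvadable. Fix $q$, and write
$$\ell_q:=\int\ell_\theta\,q(d\theta),\qquad y:=\ell_q-1,\qquad a_\theta:=\ell_\theta-\ell_q,\qquad z_\theta:=\frac{\ell_\theta}{\ell_q}-1.$$
The updated belief is $q'(d\theta)=(1+\gamma z_\theta)\,q(d\theta)$. Each of $|y|$, $|a_\theta|$ and $|z_\theta|$ is at most $D$, and
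$$z_\theta=a_\theta-z_\theta y=a_\theta-a_\theta y+z_\theta y^2 .$$
Since $\mathbb E[a_\theta]=0$, (WS) gives, uniformly in $q$, $\theta$ and $\theta'$,
$$\mathbb E[z_\theta]=-\varepsilon\langle h_\theta-m(q),m(q)\rangle+o(\varepsilon),\qquad \mathbb E[z_\theta z_{\theta'}]=\varepsilon\langle h_\theta-m(q),h_{\theta'}-m(q)\rangle+o(\varepsilon).$$
Now $q'(f)-q(f)=\gamma\,q(fz)$. A second-order Taylor expansion, with remainder $O(D^3)$, shows that for each polynomial $F$,
$$\mathbb E[F(q')]-F(q)=\varepsilon\,\mathcal LF(q)+o(\varepsilon)\quad\text{uniformly in }q.\tag{14}$$

For $s\in[(1+D)^{-1},1+D]$, we have $|\log s|\le D$ and $|\log s-(s-1)+(s-1)^2/2|\le D^3$. Taking $s=\ell_q$ proves (1). Taking $s=1+\gamma z_\theta$ gives
$$\mathbb E\log(1+\gamma z_\theta)=\varepsilon\,r(\theta,q)+o(\varepsilon)\quad\text{uniformly in }\theta\text{ and }q.\tag{15}$$

Fix a small $\varepsilon$, and take $F$ and $\nu$ from the countable families in the proof of Lemma 2. The increments of $F(q_n)$ and of $\int\log(dq_n/dq_0)\,d\nu$ are bounded in $L^2$. By the strong law for martingales, each process differs from the sum of its conditional expected increments by $o(n)$. The first process is bounded, and the second is bounded above, as in (9).

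By (14) and (15), almost surely every limit point of $(\Pi_n)$ therefore lies in
$$\mathcal K_\varepsilon:=\Big\{\pi:\ \Big|\int\mathcal LF\,d\pi\Big|\le\omega_F(\varepsilon)\text{ for all such }F,\quad \max_\theta r(\theta,\pi)\le\omega(\varepsilon)\Big\}.$$
The bounds $\omega_F$ and $\omega$ are deterministic, do not depend on the prior, and vanish as $\varepsilon\to0$.

If $\varepsilon_j\to0$ and $\pi_j\in\mathcal K_{\varepsilon_j}$, every limit point of $(\pi_j)$ is invariant and uninvadable. By compactness, for small $\varepsilon$ the set $\mathcal K_\varepsilon$ lies in any given neighborhood of the set of such measures. The theorem now follows from Lemma 5, from (1), and from the continuity of $\pi\mapsto(\bar q,\int|m|^2d\pi)$. ∎

### 6.3 Proof of Theorem 3

Set $m_1:=h_{\theta_0}$ and $v_1:=0$, and write $b_\gamma:=\gamma/(2-\gamma)$. Take $0<\gamma<\gamma'\le1$. Optimality at each weight gives
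$$\gamma(v_\gamma-v_{\gamma'})\le|m_{\gamma'}|^2-|m_\gamma|^2\le\gamma'(v_\gamma-v_{\gamma'}).$$
Hence $v_\gamma\ge v_{\gamma'}$, and
$$L(\gamma')-L(\gamma)\ge(\gamma-b_\gamma)(v_\gamma-v_{\gamma'})+(b_{\gamma'}-b_\gamma)\,v_{\gamma'} .$$
Both coefficients are positive. So $L(\gamma')\ge L(\gamma)$, with strict inequality if $v_\gamma>0$.

If $v_\gamma=0$, a minimizer is concentrated on a single value of $h$. Then $\min\Phi_\gamma\ge|h_{\theta_0}|^2$, so $\delta_{\theta_0}$ is a minimizer and $L(\gamma)=L(1)$. Conversely, if $\delta_{\theta_0}$ is a minimizer, then $v_\gamma=0$. By (2), $\delta_{\theta_0}$ is a minimizer if and only if
$$|h_\theta|^2-|h_{\theta_0}|^2\ge(1-\gamma)\,|h_\theta-h_{\theta_0}|^2\quad\text{for all }\theta,$$
that is, if and only if $\gamma\ge\gamma^*$. Finally,
$$\min|m|^2\le L(\gamma)\le\min\Phi_\gamma\le\min|m|^2+\gamma\max v,$$
which gives the limit at zero. ∎

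### 6.4 Proof of Proposition 1

The invariant measures form a compact convex set. Let $\pi$ be an extreme point, and take the stationary solution of Lemma 3. By (4) and the ergodic theorem, $\mathbb E[\mathcal LF(q_0)\mid\mathcal I]=0$ for every polynomial $F$. So the law of $q_0$ given any non-null event in $\mathcal I$ is invariant. By extremality it equals $\pi$, and hence $\bar u=0$.

Apply (10) with $\varphi_i=su_i$, and let $k$ increase to $\dim H$:
$$\gamma s\,\mathbb E[v]\le\tfrac12(s+1-\gamma)^2\,\mathbb E|u|^2 .$$
If $\gamma>1$, take $s=\gamma-1$. If $\gamma=1$, divide by $s>0$ and let $s\to0$. In both cases $\int v\,d\pi=0$. By the Krein–Milman theorem, this holds for every invariant $\pi$. Therefore $\int|m|^2d\pi=\bar q(|h|^2)\ge L(1)$.

If $\gamma=1$ and $\pi$ is uninvadable, then $r(\theta_0,\pi)\le0$ reads $\int|m|^2d\pi\le L(1)$. Lemma 2 completes the proof. ∎

### 6.5 Proof of Proposition 2

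Define $z_\theta$ as in Section 6.2; it is now uniformly bounded. The martingale argument of that section shows that, almost surely, $\pi_\gamma$ is stationary for the chain and satisfies $\int\mathbb E\log(1+\gamma z_\theta)\,d\pi_\gamma\le0$ for all $\theta$. For small $\gamma$,
$$\sum_\theta\lambda_\theta\,\mathbb E\log(1+\gamma z_\theta)\ \ge\ \gamma\,\mathbb E\log\frac{p_\lambda}{p_q}-C\gamma^2\ \ge\ c\gamma|q-\lambda|^2-C\gamma^2,$$
where $c>0$ by linear independence. So $\zeta:=(q-\lambda)/\sqrt\gamma$ has bounded second moments under $\pi_\gamma$, and its laws are tight.

Let $\Lambda:=\mathrm{diag}\,\lambda$, and let $J:=\mathbb E[zz^\top]$ at $q=\lambda$. Since $\lambda$ is interior, $\mathbb E[z]=0$ there. The increments of $\zeta$ are $\sqrt\gamma\,(q_\theta z_\theta)_\theta$. Uniformly for bounded $\zeta$, they have mean $-\gamma\Lambda J\zeta+o(\gamma)$ and second moment $\gamma\Lambda J\Lambda+o(\gamma)$.

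Test stationarity against smooth functions with compact support. Every limit law of $\zeta$ then annihilates the Ornstein–Uhlenbeck generator with drift $-\Lambda J\zeta$ and diffusion matrix $\Lambda J\Lambda$, on the space $\{\sum_\theta\zeta_\theta=0\}$. By Echeverría's theorem, it is stationary for that process.

By linear independence, the kernel of $J$ is spanned by $\lambda$. So $\Lambda J$ has positive eigenvalues on this space, and the stationary law is unique and centered Gaussian. Its covariance solves $\Lambda J\Sigma+\Sigma J\Lambda=\Lambda J\Lambda$. Since $J\lambda=0$, the solution is $\Sigma=\frac12(\Lambda-\lambda\lambda^\top)$. The last claim is the central limit theorem for Dirichlet distributions, since $\gamma\kappa\to2$. ∎
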